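# The Exact Worst-Case Cost of Global-Local Shrinkage Relative to the Lasso in Sparse Regression on Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Horseshoe regression shrinks the coefficients of the principal components of a design. Deb [2021] showed that it beats ridge regression, over a range of penalties, for certain sparse signals on well-conditioned designs. In the accompanying simulations it also beats the lasso on the same coefficients. We determine how far this second comparison can be pushed. The noise variance is known, methods are compared by excess prediction risk, and each method is tuned optimally for the true signal.

Along sparse sequences of problems with condition number at most a fixed κ, the worst-case ratio of the horseshoe risk to the lasso risk is exactly κ². The same holds for three-parameter Beta and generalized double Pareto priors with tail index at most four. For κ > 1, the posterior mean under every exchangeable prior has a worst-case ratio of at least (1+κ²)/2, even if the prior is chosen with knowledge of the signal.

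This lower bound is attained by one global-local prior, whose local variance equals $2^{j^2}$ with probability $2^{-j}$. On sparse sequences that prior is asymptotically never worse than the horseshoe. For every κ > 1 it can be better by an arbitrarily large factor.

## 1 Introduction

Penalized likelihood and shrinkage priors are two standard ways to predict in the high dimensional model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix of rank $n$. Polson and Scott [2012] proposed placing the horseshoe prior of Carvalho et al. [2010] on the coefficients of the principal components of $X$. Bhadra et al. [2019] compared this method with ridge regression when all singular values equal one.

Deb [2021, Theorem 6] extended the comparison, for a range of ridge penalties, to designs whose squared condition number is below about 1.475. The simulations in that thesis suggest two further conclusions. One is that the optimally tuned horseshoe also beats the optimally tuned lasso, as it does in all nine settings of its Table 1. The other is that little is gained by changing the local prior.

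We show that, as statements about all sparse signals, both fail for every condition number $\kappa>1$. The horseshoe can lose a factor $\kappa^2$ to the lasso. A different local prior reduces this factor to $(1+\kappa^2)/2$, and no exchangeable prior reduces it further. The last statement covers hierarchical priors, and it extends to empirical Bayes methods that estimate a common prior from the data.

Section 2 gives the setup and reviews earlier work. Section 3 states the results, and Section 4 specializes them to the setting of Deb's theorem. Section 5 concludes, and the Appendix contains the proofs.

## 2 The problem setup and a review of related work

### 2.1 Shrinkage of the orthogonalized coefficients

Write $X=UDW^\top$, with singular values $d_1\ge\dots\ge d_n>0$, and put $\alpha=W^\top\beta$. By rescaling we take $\sigma=1$ and $d_n=1$. A condition number of at most $\kappa$ then means $1\le d_i\le\kappa$. The coordinates of $x=U^\top y$ are independent, with

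$$x_i\sim\mathcal N(\mu_i,1),\qquad \mu_i=d_i\alpha_i .$$

For an estimator $\tilde\alpha$, put $\tilde\mu_i=d_i\tilde\alpha_i$ and

$$R=\sum_{i=1}^n\mathbb E(\tilde\mu_i-\mu_i)^2 .$$

The risk of predicting an independent copy of $y$ is $R+n$. All ratios below refer to the excess risk $R$. The ordering of two methods is the same under either measure.

As in Deb [2021, Section 4.1], the lasso minimizes $\frac12\|y-UD\alpha\|^2+\gamma\|\alpha\|_1$. It soft-thresholds $x_i$ at $\gamma/d_i$. Let $r(\mu,t)$ be the risk of soft thresholding at $t$. The optimally tuned lasso has risk

$$R_{\rm las}=\inf_{\gamma\ge0}\sum_i r(\mu_i,\gamma/d_i).$$

A global-local prior takes $\alpha_i\mid\lambda_i\sim\mathcal N(0,\tau^2\lambda_i^2)$ and $\lambda_i\sim\pi$, independently over $i$. We write $R_\pi$ for the infimum over $\tau>0$ of the risk of its posterior mean.

### 2.2 Regular priors and sparse sequences

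**Definition 1.** A local prior is *regular with tail index* $q>0$ if it has a positive continuous density on $(0,\infty)$ that is regularly varying at zero, and regularly varying with index $-1-q$ at infinity.

The horseshoe, denoted by $H$, has a half-Cauchy local prior and $q=1$. The three-parameter Beta prior [Armagan et al., 2011] has local density proportional to $\lambda^{2a-1}(1+\lambda^2)^{-a-b}$, so $q=2b$. The generalized double Pareto prior with shape $a$ [Armagan et al., 2013] has $q=a$.

**Definition 2.** A sequence of problems with $n\to\infty$ is *$\kappa$-sparse* if its condition numbers are at most the fixed number $\kappa$ and $R_{\rm las}=o(n)$.

By (5) below, the second condition follows from the first whenever $\alpha$ has $o(n)$ nonzero entries, whatever their sizes.

### 2.3 Earlier comparisons

Much of the risk theory for global-local priors concerns the maximum risk over a class of sparse vectors. For equal variances, van der Pas et al. [2014] obtained the minimax rate for the horseshoe and Ghosh and Chakrabarti [2017] obtained the sharp constant. Song [2020] studied the role of the polynomial tail, and Han [2026] ranked optimally scaled priors by higher order terms. Bhadra and Polson [2026] treat the maximum risk with unequal variances.

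Our upper bounds use the threshold-like behaviour of the posterior mean that is familiar from this literature. However, we compare methods at each signal, as Dhillon et al. [2013] did for principal component regression and ridge regression. Under this comparison, heavy-tailed priors differ already in the leading term.

Weinstein et al. [2018] and Chen [2022] showed that a common prior can perform poorly when the means are associated with their precisions. Theorem 2 gives an exact price for this effect in sparse problems. The weights in our construction are suggested by the detection boundaries for sparse Gaussian mixtures [Ingster, 1997; Cai et al., 2011]. Discrete grids of normal scales, with estimated weights, appear in Stephens [2017]. To our knowledge, the sharp constants for $\kappa>1$ and the prior attaining the smaller one are new.

## 3 Main ideas and results

### 3.1 A two-level design

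Fix $\kappa\ge1$ and $h>0$. Let $1\le m=o(n)$ and $\ell=\log(n/m)$. The *two-level problem* has

- $m$ signal coordinates with $d_i=\kappa$ and $\mu_i=\sqrt{h\ell}$;
- $n-m$ null coordinates with $d_i=1$ and $\mu_i=0$.

The signal thus lies on the leading principal components. Taking $\gamma^2=2\ell$ and using (5) gives

$$R_{\rm las}\le ne^{-\ell}+m(1+2\ell/\kappa^2)=(2\kappa^{-2}+o(1))\,m\ell .\tag{2}$$

### 3.2 Predictive performance of regular priors

The lasso's threshold is proportional to $1/d_i$. The effective threshold of a regular prior hardly depends on $d_i$. The first theorem gives the cost of this difference.

**Theorem 1.** *Let $\pi$ be regular with tail index $q$.*

*(a) Suppose $q\le4$. For each $\varepsilon>0$ there is $C=C(\pi,\varepsilon)$ such that, for every $n$, every $\kappa$, every design with condition number at most $\kappa$ and every $\alpha$,*

$$R_\pi\le\{(1+\varepsilon)\kappa^2+C\}R_{\rm las}.$$

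*Along every $\kappa$-sparse sequence, $R_\pi\le(\kappa^2+o(1))R_{\rm las}$.*

*(b) For any $q>0$, the two-level problem with $h<2$ has $R_\pi\ge(h-o(1))m\ell$. The same lower bound holds if $\tau$ is chosen from the data, or if the posterior means are averaged over any data-dependent distribution of $\tau$.*

**Remark 1.** By (2), the ratio in part (b) is at least $h\kappa^2/2-o(1)$. Letting $h\uparrow2$ shows that the worst-case ratio over $\kappa$-sparse sequences is exactly $\kappa^2$ when $q\le4$. Without any sparsity assumption, the worst-case ratio is $(1+o(1))\kappa^2$ as $\kappa\to\infty$. Part (b) covers tuning by Stein's unbiased risk estimate and every hyperprior on $\tau$.

### 3.3 A lower bound for every exchangeable prior

**Theorem 2.** *Consider the two-level problem with $\kappa>1$ and $h<1+\kappa^{-2}$. Let $\tilde\alpha$ be either*

*(i) the posterior mean under an exchangeable prior on $\alpha\in\mathbb R^n$, or*

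*(ii) the posterior mean computed as if the $\alpha_i$ were independent draws from $\hat G$, where $\hat G$ is any distribution chosen measurably from the data.*

*The prior may depend on $n$, the design and the true $\alpha$. Uniformly over all these estimators,*

$$R\ge(h-o(1))\,m\ell\ge\Big(\frac{h\kappa^2}{2}-o(1)\Big)R_{\rm las}.$$

**Remark 2.** As $h\uparrow1+\kappa^{-2}$, the factor tends to $(1+\kappa^2)/2$. No symmetry about zero or tail condition is assumed. Spike and slab priors, Dirichlet process priors and the nonparametric maximum likelihood prior are all covered.

The proof finds a null coordinate with a large observation and a tiny estimate. Exchangeability lets us swap its coefficient with that of a signal coordinate, and this forces the signal's estimate to be small too.

**Remark 3.** Exchangeability cannot be dropped. Apply the proof of Theorem 1(a) to each coordinate separately, with $\kappa=1$ and $\gamma/d_i$ in place of $\gamma$. This gives horseshoe priors, with scales depending on $d_i$, whose risk is at most $(1+o(1))R_{\rm las}$ on $\kappa$-sparse sequences. The use of the posterior mean also matters, since the lasso is itself a posterior mode.

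### 3.4 A global-local prior that attains the bound

The construction rests on the following heuristic. Up to logarithmic factors, a prior component $\mathcal N(0,1)$ of small weight $\omega$ adds only $\omega^2$ to the risk of a null coordinate with $d_i=1$. Its weight can therefore be about $\sqrt{m/n}$, which lets it pick up smaller signals at the more precise coordinates. Moderately wider components of the same weight would cost far more, so the local prior needs gaps.

Define $\pi^*$ by

$$\mathbb P\big(\lambda^2=2^{j^2}\big)=2^{-j},\qquad j=1,2,\dots\tag{3}$$

This prior does not depend on $n$, the design or the signal. Only $\tau$ is tuned.

**Theorem 3.** *For each $\varepsilon>0$ there is $C=C(\varepsilon)$ such that, for every $n$, every $\kappa$, every design with condition number at most $\kappa$ and every $\alpha$,*

$$R_{\pi^*}\le\Big\{(1+\varepsilon)\frac{1+\kappa^2}{2}+C\Big\}R_{\rm las}.$$

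*Along every $\kappa$-sparse sequence, $R_{\pi^*}\le\big(\frac{1+\kappa^2}{2}+o(1)\big)R_{\rm las}$.*

Thus one prior has the smallest possible worst-case ratio over $\kappa$-sparse sequences for all $\kappa>1$ simultaneously.

### 3.5 Comparison with the predictive risk of the horseshoe

To first order, this improvement costs nothing at any other sparse signal.

**Theorem 4.** *(a) Along every $\kappa$-sparse sequence, $R_{\pi^*}\le(1+o(1))R_H$.*

*(b) For every $\kappa>1$ and $M>0$ there is $h<2$ such that, in the two-level problem, $\liminf R_\pi/R_{\pi^*}\ge M$ for every regular $\pi$, including the horseshoe.*

## 4 Consequences for bounded singular values

Theorem 6 of Deb [2021] assumes a fixed number of nonzero coefficients, each tending to infinity, with $\|\alpha\|^2/n\to K$. Our lower bounds persist under these assumptions.

**Corollary 1.** *Fix $\kappa>1$, $K>0$ and $c<(1+\kappa^2)/2$. There is a sequence of signals satisfying the assumptions just stated, on designs with condition number $\kappa$, for which every estimator in Theorem 2 has $R\ge cR_{\rm las}$ for all large $n$. For a regular prior, any $c<\kappa^2$ is possible.*

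*Proof.* Take the two-level problem with $m$ fixed. Add one coordinate with singular value $\kappa$ and coefficient $\sqrt{Kn}$. Then (2) holds with $m+1$ in place of $m$. The proofs in A.3 and A.4 allow additional coordinates, so the ratio is at least $\frac m{m+1}h\kappa^2/2-o(1)$. Take $m$ large and $h$ close to its upper limit. ∎

Ridge therefore cannot be replaced by the lasso in Deb's theorem for any $\kappa>1$, whichever exchangeable prior is used. At $\kappa^2=1.475$, the horseshoe's excess risk can exceed the lasso's by 47.5% in the limit. The least achievable worst-case figure is 23.75%. This does not conflict with Deb's simulations, which use a few very large coefficients. The unfavourable coefficients here have size of order $\sqrt{\log n}$.

## 5 Conclusion

On $\kappa$-sparse sequences, the horseshoe's worst-case cost relative to the lasso is $\kappa^2$. For $\kappa>1$, the least cost available to an exchangeable prior is $(1+\kappa^2)/2$. The prior (3) attains it while remaining asymptotically as good as the horseshoe.

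The lower bounds allow data-driven tuning, but the upper bounds use the best $\tau$ for the true signal. We have not shown that a data-driven choice attains them. The limits are also taken as $\log(n/m)\to\infty$, so the constants need not describe moderate samples.

## A Appendix

### A.1 Preliminary lemmas

Let $z$ be standard normal with density $\phi$. Positive constants $c,C$ may change from line to line. The risk of soft thresholding satisfies [Donoho and Johnstone, 1994]

$$r(\mu,t)=r(0,t)+\int_0^{|\mu|}2u\,\mathbb P(|u+z|\le t)\,du,\qquad \lim_{|\mu|\to\infty}r(\mu,t)=1+t^2.\tag{4}$$

Also $r(0,t)=2\int_0^\infty u^2\phi(t+u)\,du$, which decreases in $t$. Hence

$$c(1+t)^{-3}e^{-t^2/2}\le r(0,t)\le e^{-t^2/2},\qquad r(\mu,t)\le1+t^2.\tag{5}$$

Consider one coordinate with prior $\mu\mid V\sim\mathcal N(0,V)$. In our applications $V=\tau^2d^2\lambda^2$. The posterior mean is $\delta(x)=xw(x)$, where

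$$w(x)=\frac{\mathbb E\big[\frac V{1+V}K_V(x)\big]}{\mathbb E[K_V(x)]},\qquad K_v(x)=(1+v)^{-1/2}\exp\Big\{\frac{vx^2}{2(1+v)}\Big\}.\tag{6}$$

The function $w$ is even and takes values in $[0,1]$. It is nondecreasing in $|x|$, because its derivative in $x^2/2$ is a posterior variance. Define

$$\rho(\mu)=\mathbb E\{\delta(\mu+z)-\mu\}^2,\qquad B=\sup_x|x-\delta(x)|,$$

$$\Lambda(x)=-\log\mathbb E\big[(1+V)^{-1/2}e^{-x^2/(2(1+V))}\big].$$

**Lemma 1.** *The following hold for every law of $V$.*

*(a) $\rho(\mu)\le\min\{\mu^2+1,(B+1)^2\}$.*

*(b) $|\rho(\mu)-\rho(0)-\mu^2|\le C_M\sqrt{\rho(0)}\,\mu^2$ for $|\mu|\le M$.*

*(c) $x-\delta(x)\le\min\{x,2\Lambda(x)/x\}$ for $x>0$.*

*(d) Suppose $T\ge1$ and $w(x)\le Ae^{(x^2-T^2)/4}$ for $|x|\le T$. Then $\rho(0)\le C_AT^3e^{-T^2/2}$. Moreover, for each $\eta>0$ there is $T_0=T_0(A,\eta)\ge1$ such that $T^2\ge(1+\eta)t^2+T_0^2$ implies $\rho(0)\le r(0,t)$.*

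*Proof.* (a) Since $\delta(x)$ lies between $0$ and $x$, the loss is at most $\mu^2+z^2$. The second bound is Minkowski's inequality.

(b) As $\delta$ is odd,

$$\rho(\mu)=\mu^2+e^{-\mu^2/2}\,\mathbb E\big[\delta(z)^2\cosh(\mu z)-2\mu\delta(z)\sinh(\mu z)\big].$$

Both $|e^{-\mu^2/2}\cosh(\mu z)-1|$ and $|\mu\sinh(\mu z)|$ are at most $\mu^2(1+z^2)e^{M|z|}$. Now use $|\delta(z)|\le|z|$ and the Cauchy–Schwarz inequality.

(c) Tweedie's formula gives $x-\delta(x)=\Lambda'(x)$. By Hölder's inequality $\Lambda$ is a concave function of $x^2$, and $\Lambda(0)\ge0$. Hence $\Lambda'(x)\le2\Lambda(x)/x$.

(d) We have $\rho(0)\le A^2e^{-T^2/2}\int_{-T}^Tx^2dx+\mathbb E[z^2;|z|>T]$, which gives the first claim. By (5), the ratio $\rho(0)/r(0,t)$ is then at most $CT^6\exp\{-\eta T^2/(2+2\eta)\}$. This is below one for large $T$. ∎

**Lemma 2.** *Let $\Gamma$ denote either $\kappa^2$ or $(1+\kappa^2)/2$. Suppose that for each $\varepsilon>0$ there is $C$ with the following property. For all $\kappa\ge1$ and $\gamma\ge0$ there is $\tau$ such that, for every $d\in[1,\kappa]$, with $V=\tau^2d^2\lambda^2$ and $t=\gamma/d$,*

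$$\rho(0)\le r(0,t),\qquad (B+1)^2\le(1+\varepsilon)\Gamma t^2+C\log(2\kappa).\tag{7}$$

*Then for each $\varepsilon>0$ there is $C'=C'(\pi,\varepsilon)$ such that $R_\pi\le\{(1+\varepsilon)\Gamma+C'\}R_{\rm las}$ in every problem. Along $\kappa$-sparse sequences, $R_\pi\le(\Gamma+o(1))R_{\rm las}$.*

*Proof.* Let $t\to\infty$. Use Lemma 1(b) for $|\mu|\le M$ and Lemma 1(a) for $|\mu|>M$, with $M$ arbitrarily large. Uniformly in $\mu$ and in the law of $V$, this gives

$$\rho(\mu)\le r(0,t)+(1+o(1))\mu^2 .$$

The probability in (4) tends to one uniformly for $0\le u\le t-\sqrt t$. Hence

$$r(\mu,t)\ge r(0,t)+(1-o(1))\min\{\mu^2,1+t^2\}.$$

Treat the cases $\mu^2\le1+t^2$ and $\mu^2>1+t^2$ separately. We find $t_\varepsilon$ such that, for $t\ge t_\varepsilon$,

$$\frac{\rho(\mu)}{r(\mu,t)}\le(1+\varepsilon)\max\Big\{1,\frac{(B+1)^2}{1+t^2}\Big\}\le(1+\varepsilon)^2\Gamma+\frac{C\log(2\kappa)}{1+t^2}.\tag{8}$$

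Now let $t<t_\varepsilon$. By (4) there is $M_\varepsilon$ such that $(1+\varepsilon)r(\mu,t)\ge1+t^2$ for $|\mu|\ge M_\varepsilon$, so (8) holds there too. For $|\mu|<M_\varepsilon$, the ratio is at most $(M_\varepsilon^2+1)/r(0,t_\varepsilon)$.

Sum over coordinates, use $C\log(2\kappa)\le\varepsilon\Gamma+C'$, and take the infimum over $\gamma$. After renaming $\varepsilon$, this is the first claim.

The lasso's risk at $\gamma$ is at least $nr(0,\gamma)$. Along a $\kappa$-sparse sequence, the penalties with risk at most $R_{\rm las}+1$ therefore tend to infinity uniformly. The second claim follows from (8). ∎

### A.2 Proof of Theorem 1(a)

Fix $\eta\in(0,q/2)$ and put $s=q-\eta<4$. Regular variation gives $\mathbb E\lambda^s<\infty$, and $\mathbb P(u<\lambda\le2u)\ge u^{-q-\eta}$ for large $u$. Define $T$ and $\tau$ by

$$T^2=(1+\eta)\gamma^2+T_0^2,\qquad(\tau\kappa)^s=e^{-T^2/2},$$

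where $T_0$ is a large constant depending only on $\pi$ and $\eta$.

For $d\in[1,\kappa]$ we have

$$\mathbb P(V>1)\le Ce^{-T^2/2},\qquad \mathbb E[V;V\le1]\le\mathbb EV^{s/4}\le Ce^{-T^2/4}.$$

The denominator in (6) is at least $\mathbb P(V\le1)/\sqrt2\ge1/3$. Splitting the numerator at $V=1$ gives

$$w(x)\le Ce^{(x^2-T^2)/4}+Ce^{(x^2-T^2)/2}.$$

Lemma 1(d) now yields $\rho(0)\le r(0,\gamma)\le r(0,\gamma/d)$.

For $x\ge1$, restrict the expectation defining $\Lambda$ to $x^2<V\le4x^2$. This gives

$$\Lambda(x)\le(q+\eta)\log(1/\tau)+C(1+\log x).$$

By Lemma 1(c), $B\le\{2(q+\eta)\log(1/\tau)\}^{1/2}+C$. Since $2\log(1/\tau)=T^2/s+2\log\kappa$,

$$(B+1)^2\le(1+\eta)^2\,\frac{q+\eta}{q-\eta}\,\gamma^2+C\log(2\kappa).$$

Finally, $\gamma^2\le\kappa^2t^2$. For small $\eta$ this proves (7) with $\Gamma=\kappa^2$, and Lemma 2 applies. ∎

### A.3 Proof of Theorem 1(b)

In this subsection and the next, the problem may contain additional coordinates outside the two blocks. "With high probability" means with probability tending to one, uniformly over the estimators considered. Since $h<2$, we may assume $R\le2m\ell$.

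**Lemma 3.** *Let $b=\sqrt{h'\ell}$ with $h'\in(0,2)$ fixed. If $R\le2m\ell$, then with high probability some null coordinate $i$ satisfies*

$$x_i\in[b,b+1],\qquad|\tilde\mu_i|\le\exp\{-\ell/2+b^2/4+o(\ell)\}.$$

*Proof.* The number of null observations in $[b,b+1]$ is binomial, with mean at least $(n-m)\phi(b+1)=ne^{-b^2/2-o(\ell)}$. This mean diverges because $n\ge e^\ell$. With high probability the count is at least half its mean. By Markov's inequality, the sum of $\tilde\mu_i^2$ over the null coordinates is at most $m\ell^2$ with high probability. Among the counted coordinates, take the one with the smallest $|\tilde\mu_i|$. ∎

Write $\delta_u$ for the posterior mean when $V=u^2\lambda^2$. The ratio of the densities of $\kappa\lambda$ and $\lambda$ is positive and continuous, with positive finite limits at zero and infinity. It therefore lies in $[1/A,A]$ for some $A$. By (6),

$$\delta_{\kappa\tau}(x)\le A^2\delta_\tau(x)\qquad\text{for all }\tau\text{ and all }x\ge0.$$

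Apply Lemma 3 with $h<h'<2$, and fix a signal coordinate $k$. With high probability $0\le x_k\le b\le x_i$. By monotonicity, $\delta_{\kappa\tau}(x_k)\le A^2\delta_\tau(x_i)$ for all $\tau$ simultaneously. Averaging over any distribution of $\tau$ gives $\tilde\mu_k\le A^2\tilde\mu_i=o(1)$. Each signal coordinate thus has risk at least $(h-o(1))\ell$. ∎

### A.4 Proof of Theorem 2

Let $\rho_k$ denote the risk of coordinate $k$. Fix any signal coordinate, label it 1, and put $\mu=\sqrt{h\ell}$. It suffices to prove $\rho_1\ge(h-o(1))\ell$. We may therefore assume $\rho_1\le2\ell$ as well as $R\le2m\ell$.

Given $x$, let $a$ be a draw from the posterior, using the prior $\hat G^{\otimes n}$ in case (ii). Write $\langle\cdot\rangle$ for expectation over $a$, so that $\tilde\alpha=\langle a\rangle$. Let $a^{kl}$ be $a$ with entries $k$ and $l$ interchanged. For each fixed $x$ the prior is exchangeable, so a change of variables gives, for $f\ge0$,

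$$\langle f(a)\rangle=\big\langle f(a^{kl})\,e^{g_{kl}(a_l)-g_{kl}(a_k)}\big\rangle,\qquad g_{kl}(u)=(d_kx_k-d_lx_l)u-\tfrac12(d_k^2-d_l^2)u^2.\tag{9}$$

This identity holds pointwise in $x$, so the indices may depend on the data.

*Step 1: choosing two null coordinates.* Put

$$b=\frac{2\kappa\mu}{1+\kappa^2},\qquad\Delta=e^{-\ell/2+b^2/4}.$$

Since $b^2\le h\ell$ and $h<2$, the number $\Delta$ is exponentially small in $\ell$. Take $i$ from Lemma 3. Fix a null coordinate $j$ with $\rho_j\le2m\ell/(n-m)$. With high probability,

$$x_i\in[b,b+1],\quad x_j\le b-1,\quad|x_1-\mu|\le\ell^{1/4},\quad|\tilde\mu_i|+|\tilde\mu_j|\le\Delta e^{o(\ell)}.$$

We work on this event. In particular $i\ne j$.

*Step 2: interchanging the two null coordinates.* Let $S=a_i-a_j$. By (9), $\langle f(S)\rangle=\langle f(-S)e^{-(x_i-x_j)S}\rangle$. Since $x_i-x_j\ge1$,

$$\tilde\mu_i-\tilde\mu_j=\big\langle S\,\mathbb 1\{S>0\}\,(1-e^{-(x_i-x_j)S})\big\rangle\ge(1-e^{-1})\langle S\,\mathbb 1\{S>1\}\rangle .$$

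The same identity gives $\langle|S|\mathbb 1\{S<-1\}\rangle\le\langle S\,\mathbb 1\{S>1\}\rangle$. Therefore

$$\langle|S|\,\mathbb 1\{|S|>1\}\rangle\le\Delta e^{o(\ell)}.\tag{10}$$

*Step 3: interchanging a null coordinate and the signal.* Let $F=\{|a_j|\le4,\ |a_i|\le5\}$ and $g=g_{1i}$. By (9),

$$\langle a_1\mathbb 1\{a_1>5\}\mathbb 1_F\rangle=\big\langle a_i\,\mathbb 1\{a_i>5,\ |a_j|\le4,\ |a_1|\le5\}\,e^{g(a_i)-g(a_1)}\big\rangle .$$

On the event on the right, $S>1$, $a_i\le5S$ and $|g(a_1)|=O(\sqrt\ell)$. Also

$$\sup_ug(u)=\frac{(\kappa x_1-x_i)^2}{2(\kappa^2-1)}=\frac{\kappa^2(\kappa^2-1)\mu^2}{2(1+\kappa^2)^2}+o(\ell).$$

Combine this with (10) and $b^2/4=\kappa^2\mu^2/(1+\kappa^2)^2$. Since $h<1+\kappa^{-2}$,

$$\langle a_1\mathbb 1\{a_1>5\}\mathbb 1_F\rangle\le\exp\Big\{\frac\ell2\Big(\frac h{1+\kappa^{-2}}-1\Big)+o(\ell)\Big\}\to0.\tag{11}$$

*Step 4: removing $F$.* We have

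$$\langle\mathbb 1_{F^c}\rangle\le\tfrac14\langle|a_j|\rangle+\langle\mathbb 1\{|S|>1\}\rangle .\tag{12}$$

In case (i), $\partial\tilde\mu_k/\partial x_k$ is the posterior variance of $d_ka_k$. It is nonnegative, so Stein's identity holds by Tonelli's theorem. Its expectation is thus $\mathbb E[(x_k-\mu_k)(\tilde\mu_k-\mu_k)]\le\sqrt{\rho_k}$, and

$$\mathbb E\langle(d_ka_k-\mu_k)^2\rangle\le\rho_k+\sqrt{\rho_k}.$$

Apply this with $k=j$ and $k=1$. With high probability, $\langle a_j^2\rangle\le\ell e^{-\ell/2}$ and $\langle a_1^2\rangle\le\ell^2$. By (10) and (12), $\langle\mathbb 1_{F^c}\rangle$ is exponentially small in $\ell$. The Cauchy–Schwarz inequality then gives $\langle|a_1|\mathbb 1_{F^c}\rangle\to0$.

In case (ii), the entries of $a$ are independent given $x$. Jensen's inequality and (10) give

$$\langle|a_j|\rangle\le|\tilde\mu_i|+\langle|S|\rangle\le1+o(1).$$

Hence $\langle\mathbb 1_F\rangle\ge1/2$ for large $\ell$, by (12). Moreover, $a_1$ is independent of $F$.

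In both cases, (11) now implies $\langle a_1\mathbb 1\{a_1>5\}\rangle\to0$. So $\tilde\mu_1=\kappa\langle a_1\rangle\le6\kappa$ with high probability, and

$$\rho_1\ge(1-o(1))(\mu-6\kappa)^2=(h-o(1))\ell .$$

Sum over the signal coordinates and use (2). ∎

### A.5 Proof of Theorem 3

**Lemma 4.** *Let $k\ge2$, $1\le v\le4^{k-1}$ and $V=v2^{-k^2}\lambda^2$ with $\lambda\sim\pi^*$. Put*

$$L=2k\log2,\qquad L'=L+\log(1+v),\qquad\theta=\frac v{1+v}.$$

*With an absolute constant $C$:*

*(a) $w(x)\le12e^{(x^2-T^2)/4}$ for $|x|\le T=\sqrt{L/\theta}$;*

*(b) $x-\delta(x)\le\{2L'+C(1+\log x)\}/x$ for $x\ge1$, and $B\le\sqrt{L'/\theta}+C$;*

*(c) $1-w(x)\le(1+v)^{-1}+\exp\big[\tfrac12\{L'-(\theta-2v4^{-k})x^2\}\big]$.*

*Proof.* The atoms of $V$ are $V_j=v2^{j^2-k^2}$. They satisfy $V_k=v$, $V_{k-1}=2v4^{-k}\le1/2$ and $V_{j+1}/V_j=2^{2j+1}\ge8$.

(a) The atom $j=1$ shows that the denominator in (6) is at least $1/3$. Since $\sum_{j<k}2^{-j}V_j\le2\cdot2^{-k}$, the atoms $j\le k$ contribute to the numerator at most

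$$3\cdot2^{-k}e^{\theta x^2/2}=3e^{\theta(x^2-T^2)/2}.$$

The atoms $j>k$ contribute at most $2^{-k}V_{k+1}^{-1/2}e^{x^2/2}\le e^{x^2/2-L}$. The claim follows because $\theta\ge1/2$ and $L\ge T^2/2$.

(b) If $x^2\le V_{k+1}$, the atom $k+1$ gives $\Lambda(x)\le L'+C$. Otherwise $V_j<x^2\le V_{j+1}$ for some $j>k$. Then $x^2>2^{2j-1}$, so $2^{j+1}\le\sqrt8\,x$ and $V_{j+1}\le4x^4$. The atom $j+1$ now gives $\Lambda(x)\le3\log x+C$. Lemma 1(c) yields the first claim.

The atom $k$ gives $2\Lambda(x)\le L'+x^2/(1+v)$. Hence

$$x-\delta(x)\le\psi(x):=\frac{L'}x+\frac x{1+v}.$$

Put $x_-=\sqrt{L'/\theta}$ and $x_+=\sqrt{L'(1+v)}\ge x_-$. The function $\psi$ decreases on $[x_-,x_+]$, with $\psi(x_-)=x_-$ and $\psi(x_+)=2L'/x_+$. Bound $x-\delta(x)$ by $x$ on $[0,x_-]$, by $\psi$ on $[x_-,x_+]$, and by the first claim beyond $x_+$. This gives $B\le x_-+C$.

(c) The quantity $1-w(x)$ is the posterior mean of $1/(1+V)$. It is therefore at most $(1+v)^{-1}+\mathbb P(V<v\mid x)$. The last probability is at most $e^{V_{k-1}x^2/2}/\{2^{-k}K_v(x)\}$. ∎

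To prove the theorem, fix $\eta\in(0,1)$ and take $T_0=T_0(12,\eta)$ from Lemma 1(d). Let $k\ge2$ be the smallest integer with

$$2^k\ge2\kappa,\qquad L=2k\log2\ge\tfrac12(1+\eta)\gamma^2+T_0^2 .$$

Set $\tau^2=2^{-k^2}$. For $d\in[1,\kappa]$, Lemma 4 applies with $v=d^2$. With $t=\gamma/d$,

$$L/\theta=L(1+d^2)/d^2\ge(1+\eta)t^2+T_0^2 .$$

Lemmas 4(a) and 1(d) give $\rho(0)\le r(0,t)$.

By minimality of $k$, $L'\le\frac12(1+\eta)\gamma^2+C\log(2\kappa)$. Lemma 4(b) then gives

$$(B+1)^2\le(1+\eta)^2\,\frac{1+d^2}2\,t^2+C\log(2\kappa).$$

This proves (7) with $\Gamma=(1+\kappa^2)/2$, and Lemma 2 applies. ∎

### A.6 Proof of Theorem 4

**Part (a).** Constants may depend on $\kappa$. Unstarred symbols refer to the horseshoe and starred symbols to $\pi^*$.

*Step 1: the horseshoe scale tends to zero.* For the horseshoe, $\sqrt V$ has density proportional to $(\tau^2d^2+u^2)^{-1}$. This family has a monotone likelihood ratio, so $w(0)$ is positive and increases with $\tau d$. Since $\delta'\ge w(0)$,

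$$\rho(\mu)\ge\operatorname{Var}\delta(\mu+z)\ge w(0)^2 .$$

Theorem 1(a) gives $R_H=o(n)$. The values of $\tau$ with risk at most $R_H+1$ therefore tend to zero uniformly. It suffices to find, as $\tau\to0$, a scale $\tau^*$ for which $\rho^*(\mu)\le(1+o(1))\rho(\mu)$ uniformly in $\mu\ge0$ and $d\in[1,\kappa]$.

*Step 2: the shape of the horseshoe rule.* Put $T^2=2\log(1/\tau)$ and $\xi=T^{-1/2}$. Since $\mathbb E\min(V,1)\le C\tau$, (6) gives $w(x)\le Ce^{(x^2-T^2)/2}$.

Let $x\ge1$. Restricting to $x^2<V\le4x^2$ gives $e^{\Lambda(x)}\le Cx^2/\tau$. Also $\mathbb P(V>x^{-2})\le C\tau x$. Split the posterior mean of $1/(1+V)$ into the part with $1+V>x^{3/2}$, the part with $V\le x^{-2}$, and the remainder. This gives

$$1-w(x)\le x^{-3/2}+Cx^2e^{(T^2-x^2)/2}+Cx^3e^{-\sqrt x/2}.\tag{13}$$

Consequently

$$\sup_{|x|\le T-\xi}|\delta(x)|\to0,\qquad\sup_{|x|\ge T+\xi}|x-\delta(x)|\to0.\tag{14}$$

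By (13) we also have $w(x)\ge1/2$ for $x^2\ge T^2+6\log T$ and large $T$. Thus $\rho(0)\ge cT^{-4}e^{-T^2/2}$.

*Step 3: matching it with $\pi^*$.* Let $k$ be the smallest integer with $L=2k\log2\ge T^2+20\log T$, and put $\tau^{*2}=T^42^{-k^2}$. Lemma 4 applies with $v=T^4d^2$. By Lemmas 4(a) and 1(d), for large $T$,

$$\rho^*(0)\le CT^{-7}e^{-T^2/2}\le\rho(0).$$

The rule $\delta^*$ also satisfies (14). For $|x|\le T-\xi$, use Lemma 4(a). For $T+\xi\le|x|\le T^3$, use Lemma 4(c), whose exponent is at most $-\sqrt T+O(\log T)$. For $|x|>T^3$, use Lemma 4(b).

*Step 4: comparing the risks.* For $\mu\le1$, the claim follows from Lemma 1(b), because $\rho^*(0)\le\rho(0)\to0$.

Let $\mu\ge1$ and $x=\mu+z$. By (14),

$$\mathbb E\{\delta^*(x)-\delta(x)\}^2\le o(1)+4T^2\,\mathbb P\big(\big||x|-T\big|\le\xi\big),\tag{15}$$

$$\rho(\mu)\ge c\,\{1+\mu^2\,\mathbb P(|x|\le T-\xi)\}.$$

The constant term in the lower bound comes from the event $|x|\le T-\xi$ when $\mu\le T$, and from $x>\mu+1$ when $\mu>T$.

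If $|\mu-T|>\log T$, the right side of (15) is $o(1)$. Otherwise $\mu\sim T$, and the density of $|x|$ varies by a bounded factor within distance $2/\log T$ of $T$. In that case

$$\mathbb P\big(\big||x|-T\big|\le\xi\big)\le C\xi\log T\;\mathbb P(|x|\le T-\xi).$$

In both cases (15) is $o(\rho(\mu))$, uniformly. Minkowski's inequality completes part (a).

**Part (b).** Fix $v\ge1$ with $(1+v\kappa^2)^2\ge M$. Since $\kappa>1$, we can choose $h$ with

$$2\,\frac{1+1/(v\kappa^2)}{1+1/v}<h<2 .$$

Let $k$ be the smallest integer with $L(1+1/v)\ge2\ell+3\log\ell$, where $L=2k\log2$. Use $\pi^*$ with $\tau^2=v2^{-k^2}$. By Lemmas 4(a) and 1(d), each null coordinate has risk $O(e^{-\ell})$. Their total risk is $O(m)$.

For a signal coordinate, apply Lemma 4(c) with $v\kappa^2$ in place of $v$. On the event $|x-\mu|\le\ell^{1/4}$, the exponent there is

$$\frac\ell2\Big\{\frac2{1+1/v}-\frac h{1+1/(v\kappa^2)}+o(1)\Big\}\le-c\ell .$$

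On that event, $|\delta^*(x)-\mu|\le\mu/(1+v\kappa^2)+O(\ell^{1/4})$. Off it, the loss is at most $\mu^2+z^2$ and contributes $o(1)$ to the risk. Hence

$$R_{\pi^*}\le\Big\{\frac h{(1+v\kappa^2)^2}+o(1)\Big\}m\ell .$$

Theorem 1(b) gives $R_\pi\ge(h-o(1))m\ell$ for every regular $\pi$. Therefore $\liminf R_\pi/R_{\pi^*}\ge(1+v\kappa^2)^2\ge M$. ∎
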